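# Distributed learning automata with a record threshold on acyclic stochastic graphs: critical learning rates and Lotka–Volterra cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shortest path algorithm of Beigy and Meybodi, the automata are rewarded only when the average of all sampled path lengths falls to a new record. We ask which learning rates allow this signal to teach the shortest path. We consider acyclic graphs with a unique shortest path and independent bounded edge lengths with bounded densities. The learning rate has order $n^{-\gamma}$, and the algorithm runs without its stopping rule. For $\gamma\ge1$, which includes the published decreasing rate, almost surely no path probability tends to one. Under a ladder-height condition, implied by a strict form of stochastic dominance, convergence to the shortest path has positive probability if and only if $1/2<\gamma<1$. Under the same condition, on almost every convergent run the expected excess length is asymptotic to $n^{\gamma-1}$ times a periodic function of $\log n$. Up to scale, this function is the prey coordinate of a Lotka–Volterra orbit. The oscillation exceeds any given size with positive probability.

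**Keywords:** Distributed learning automata, stochastic shortest path, dynamic threshold, ladder heights, Lotka–Volterra equations

## 1. Introduction

In a stochastic graph, each edge has a random length whose distribution is unknown. The stochastic shortest path problem asks for the source–destination path of least expected length. A distributed learning automaton (DLA) approaches it by placing an automaton at every node. The automata jointly choose a path and reinforce it when a test is passed.

Beigy and Meybodi [1] use an unusual test: the running average of all sampled path lengths must fall below its own earlier minimum. Rewards therefore depend on continuing improvement, and improvement depends on continuing rewards. This raises a question that does not arise in a stationary environment. *How fast must the automata learn in order to keep being rewarded?*

In this paper, we answer this question for power-law learning rates, under the assumptions of section 3 and a condition (H) on the path length distributions. Learning can be too slow, because each reward uses up part of a bounded threshold. It can also be too fast, because the running average then comes within sampling noise of the optimal mean, and a lucky record ends the rewards. We show that the remaining window of exponents is exactly $1/2<\gamma<1$. Neither the constant rate nor the harmonic rate of [1] lies in it.

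Inside the window, we determine the asymptotics of almost every convergent run. The excess length acts as prey, and the slack in the threshold acts as predator. After rescaling, they follow the undamped Lotka–Volterra equations in logarithmic time.

Section 2 reviews earlier work and section 3 describes the algorithm. Section 4 states and proves the results, section 5 discusses their scope, and section 6 concludes.

## 2. Related work

DLA algorithms for stochastic shortest paths were developed in [2, 3, 4], with martingale arguments for convergence. The analysis in [1] treats general graphs. It argues that the environment becomes approximately stationary and then appeals to the theory of the linear reward–inaction scheme $L_{R-I}$.

For two actions with fixed reward probabilities $0<p_B<p_A$, that theory is sharp. Lamberton, Pagès and Tarrès [5] considered the rates $(C/(n+C))^\gamma$ with $0<\gamma\le1$. They proved that the better action is learned almost surely if and only if $\gamma=1$ and $C\le1/p_B$. Lamberton and Pagès [6] found the rates of convergence. These results do not cover a threshold driven by the learner's own history, for which the exponent $\gamma=1$ turns out to fail. We borrow from them the use of Lévy's zero–one law to turn conditional probability bounds into almost sure estimates.

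Related difficulties occur in ant colony optimization. Sudholt and Thyssen [7] showed that an optimizer that keeps its best-so-far path can need exponential time under noise. Doerr, Hota and Kötzing [8] proposed a more robust variant. The record in [7] is a single sampled length, whereas ours is an average over the entire run.

Cycles are familiar in reinforcement processes [9] and in learning in games [10]. Here they occur for one learner with fixed length distributions, in the rescaled error of a convergent run. Our proofs use classical fluctuation theory [11] and a simple case of the shadowing method of stochastic approximation [12]. We know of no earlier determination of the admissible exponents or of the convergence rate for the record threshold.

## 3. Distributed learning automata with a record threshold

The following assumptions hold throughout.

- The directed graph is finite and acyclic, with node set $V$. Parallel edges are allowed. Every edge lies on a source–destination path, and there are at least two such paths.
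- Edge lengths are positive, bounded and independent, and have bounded densities. They are sampled afresh at every iteration.
- A unique path $\pi^*$ has the least expected length $\mu^*$.

Let $L_\pi$ be the length of path $\pi$, with mean $\mu_\pi$ and distribution function $F_\pi$. Fix $B\ge1$ that bounds all path lengths and their densities.

The automaton at a node chooses its outgoing edge $e$ with probability $p_e$, so path $\pi$ has probability $q_\pi=\prod_{e\in\pi}p_e$. All initial probabilities are positive. The initial average satisfies $\bar L_1\in[0,B]$ and $\mathbb P[\bar L_1>\mu^*]>0$. This holds when $\bar L_1$ is the average of a few sampled paths, as in [1].

**Algorithm 1.** Set $T_2=\infty$. For $k=2,3,\ldots$:

1. Choose a path $\Pi_k$ according to $q$ and sample its length $L_k$.
2. Set $\bar L_k=\bar L_{k-1}+(L_k-\bar L_{k-1})/k$ and $T_{k+1}=\min(T_k,\bar L_k)$.
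3. If $\bar L_k<T_k$, call $k$ a *reward time*. In that case, for each edge $e$ leaving a node of $\Pi_k$, replace $p_e$ by $(1-a_k)p_e+a_k\mathbf 1[e\in\Pi_k]$.

This is the algorithm of [1] without its stopping rule. Its loop avoidance has no effect on an acyclic graph. We use the learning rates

$$a_k=\frac{a}{(b+\eta k)^\gamma},\qquad 0<a<1\le b,\quad\eta>0,\quad\gamma\ge0 .$$

The rates of [1] are the cases $\gamma=0$ and $\gamma=1$. Put $\alpha=a\eta^{-\gamma}$ and $\beta=1-\gamma$.

After iteration $n$, define

$$x_n=\sum_\pi q_\pi(n)(\mu_\pi-\mu^*),\qquad y_n=T_{n+1}-\mu^*,\qquad g_n=y_n-x_n .$$

Thus $x_n$ is the expected excess length of the next path, and $g_n$ is the slack in the threshold. The event of convergence to the shortest path is

$$\mathcal C=\{q_{\pi^*}(n)\to1\}=\{x_n\to0\}.$$

## 4. Convergence of the algorithm

Let $\Sigma^*_t$ be a random walk started at zero with steps distributed as $L_{\pi^*}-\mu^*$. Let $\tau^*$ be the first time it is negative. Define the mean ladder height $h$ and the *record index* $\phi_\pi$ by

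$$h=\mathbb E[-\Sigma^*_{\tau^*}],\qquad \phi_\pi=\sum_{t\ge0}\mathbb E\big[F_\pi(\mu^*-\Sigma^*_t);\ \tau^*>t\big].\tag{1}$$

The series converges by the proof of Lemma 1, and $\phi_{\pi^*}=\mathbb P[\tau^*<\infty]=1$. The index compares the chance that a rare traversal of $\pi$ sets a record with the same chance for $\pi^*$. Our condition is

$$\phi_\pi<1\quad\text{for every }\pi\ne\pi^*.\tag{H}$$

By (1), it holds if every $\pi\neq\pi^*$ satisfies $F_\pi\le F_{\pi^*}$ on $[0,\mu^*]$, with strict inequality at $\mu^*$. Let $\kappa_-$ and $\kappa_+$ be the minimum and maximum of $1-\phi_\pi$ over $\pi\ne\pi^*$.

### 4.1. An illustrative example

Take two parallel edges with lengths uniform on $[1,3]$ and $[2,4]$. The longer edge has index zero, and $x_n$ is its probability. Informally, rewards arrive at rate $g/h$. Each lowers $y$ by about $h/n$ and lowers $x$ by about $a_nx$. In the time $t=\log n$, this suggests

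$$\dot y=-g,\qquad \dot x=-(\alpha/h)n^\beta gx .$$

After multiplying $x$ and $g$ by $(\alpha/h)n^\beta$, these become equations (2) below.

Now let the lengths be uniform on $[1.9,2.1]$ and $[0,5]$. By duality, $\sum_t\mathbb P[\tau^*>t,\ \Sigma_t^*\le1]$ is the expected number of ascending ladder points in $[0,1]$. This is at least $10$, since the steps are at most $0.1$. The longer edge has $F_\pi(1)=1/5$, so its index is at least $2$. Its greater variability makes it better at setting records.

### 4.2. Analytical study of the algorithm

**Theorem 1.** *Under the assumptions of section 3, the following hold.*

*(a) For every $\gamma$, $\ \mathbb E\sum_{n\text{ a reward time}}1/n\le24B^2$. If $\gamma\ge1$, then almost surely every $p_e$ converges to a positive limit, so no path probability tends to one.*

*(b) If (H) holds, then $\mathbb P[\mathcal C]>0$ if and only if $1/2<\gamma<1$.*

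*(c) If $\phi_\pi>1$ for every $\pi\ne\pi^*$, then $\mathbb P[\mathcal C]=0$ for every $\gamma>1/2$.*

**Theorem 2.** *Assume in addition that (H) holds and $1/2<\gamma<1$. Almost surely on $\mathcal C$, there are random numbers $\kappa_\infty\in[\kappa_-,\kappa_+]$ and $\delta>0$, and a positive solution of*

$$\frac{d\hat X}{dt}=\hat X(\beta-\hat Z),\qquad \frac{d\hat Z}{dt}=\hat Z(\hat X-\gamma),\tag{2}$$

*such that*

$$\frac{\alpha\kappa_\infty}{h}\,n^{\beta}\,(x_n,g_n)=\big(\hat X(\log n),\hat Z(\log n)\big)+O(n^{-\delta}).\tag{3}$$

*For every $A$, with positive probability $\mathcal C$ occurs and $\max\hat X/\min\hat X>A$.*

Every positive solution of (2) is periodic or constant. It conserves

$$\mathcal H(X,Z)=X+Z-\gamma\log X-\beta\log Z .$$

The proofs of the theorems follow eight lemmas. We first fix some notation.

Positive constants $c,C$ may depend on the stochastic graph and on $a,b,\eta,\gamma$. Constants in almost sure estimates may be random. Let $\mathcal G_n$ be the history through iteration $n$, and write $g^-=\max(-g,0)$. Put $S_n=n(\bar L_n-\mu^*)$ and $R_n=\sum_{k<n}x_k$. Then

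$$S_n=S_1+R_n+W_n,$$

where $W$ is a martingale with increments bounded by $B$. Azuma's inequality gives $W_n=O(\sqrt n\log n)$ almost surely. If $\ell$ is the last reward time up to $n$, then

$$0\le D_n:=S_n-ny_n=W_n-W_\ell-(n-\ell)g_n.\tag{4}$$

An *exit edge* is an edge outside $\pi^*$ that leaves a node of $\pi^*$. Let $u$ be the sum of the probabilities of all exit edges. Then $u\asymp x\asymp1-q_{\pi^*}$. The update rule gives

$$u_k\ge(1-a_k)u_{k-1},\qquad x_k\ge(1-a_k)^{|V|}x_{k-1},\qquad|x_k-x_{k-1}|\le Ca_k.\tag{5}$$

Call time $n$ *regular* if $n\ge n_0$ and $u_n+|y_n|\le\varepsilon_0$, where $n_0$ is a large constant and $\varepsilon_0$ is a small one. We write $\varepsilon=(u+|y|)^{1/7}+n^{-1/2}$.

A *round* runs from a reward time $n$ to the next reward time $n'=n+\tau$. During it, $p$ and $T=T_{n+1}$ are fixed. Hence $\tau$ is the first time that the random walk

$$\Sigma_t=\sum_{i=1}^t(L_{n+i}-T)$$

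is negative. The mean step of this walk is $-g$. If $\tau<\infty$, let $\zeta=-\Sigma_\tau$ and let $\Pi$ be the rewarded path. Primes denote values at time $n'$, so that

$$y'=y-\zeta/n' .$$

If $\tau=\infty$, we set $p'=p$ and $y'=y$. Probabilities and expectations concerning a round are conditional on its start. At a regular time, $\zeta\le T\le B$.

**Lemma 1.** *At every reward time,*

*(a) $\mathbb P[\tau=\infty]\ge g^-/B$.*

*At regular reward times the following hold, for a constant $\Gamma>1$ and all $t\ge1$.*

*(b) $\mathbb P[\tau=t,\Pi=\pi]\le Cq_\pi t^{-3/2}$ and $\mathbb P[\tau=t]\le Ct^{-3/2}e^{-cg^2t}$.*

*(c) $\mathbb P[\Gamma t<\tau<\infty]\le C\,\mathbb P[t<\tau\le\Gamma t]$, and the right side is positive.*

*(d) $\mathbb P[\tau<\infty,\Pi=\pi]=q_\pi(\phi_\pi+O(\varepsilon))$ and $\mathbb E[\zeta;\tau<\infty]=h+O(\varepsilon)$.*

*Proof.* (a) Suppose $g<0$, and let $\tau_+$ be the first time the walk is positive. Duality gives $\mathbb P[\tau=\infty]=1/\mathbb E\tau_+$ [11, XII.2]. Wald's identity gives $g^-\,\mathbb E\tau_+=\mathbb E\Sigma_{\tau_+}\le B$.

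(b) Put $b_t=\mathbb E[e^{-\Sigma_t};\tau>t]$ and $d_k=k^{-1}\mathbb E[e^{-\Sigma_k};\Sigma_k>0]$. The Spitzer–Baxter identity [11, XVIII.3] states that

$$\sum_{t\ge0}b_tz^t=\exp\Big(\sum_{k\ge1}d_kz^k\Big),\qquad|z|<1 .$$

A sum of $k$ independent variables with densities at most $B$ has density at most $B\sqrt{2/k}$ [13]. Hence $d_k\le Ck^{-3/2}$. If $m$ positive integers sum to $t$, one of them is at least $t/m$. Expanding the exponential therefore gives

$$b_t\le\sum_{m\ge1}\frac{m}{m!}\,C(t/m)^{-3/2}\Big(\sum_kd_k\Big)^{m-1}\le C't^{-3/2}.\tag{6}$$

The first bound follows, since $\mathbb P[\tau=t+1,\Pi=\pi]\le q_\pi\mathbb P[\tau>t,\Sigma_t\le B]\le q_\pi e^Bb_t$.

The function $\theta\mapsto\log\mathbb Ee^{\theta\Sigma_1}$ has slope $-g$ at zero. Its second derivative lies in $[c,C]$ for $|\theta|\le1$, because the tilted laws have bounded supports and bounded densities. Its minimum, $\log m_0$, is therefore attained at some $\theta=O(|g|)$, and $m_0\le e^{-cg^2}$. Under the corresponding tilted law $\mathbb P^0$ the steps have mean zero. Since $\zeta\le B$,

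$$\mathbb P[\tau=t]\asymp m_0^t\,\mathbb P^0[\tau=t].\tag{7}$$

Applying (6) under $\mathbb P^0$ gives the second bound.

(c) Under $\mathbb P^0$, $\tau$ is finite, so $\mathbb P^0[\tau>t]\le Ct^{-1/2}$. For integer $t$, optional stopping gives

$$\mathbb E^0[\Sigma_t;\tau>t]=\mathbb E^0[\zeta;\tau\le t]\ge c,\qquad \mathbb E^0[\Sigma_t^2;\tau>t]\le B^2\,\mathbb E^0[t\wedge\tau]\le C\sqrt t .$$

By Cauchy–Schwarz, $\mathbb P^0[\tau>t]\ge ct^{-1/2}$. For large $\Gamma$ we thus have $0<\mathbb P^0[\tau>\Gamma t]\le\mathbb P^0[t<\tau\le\Gamma t]$. Now use (7) and $m_0\le1$.

(d) The contribution of path $\pi$ to either quantity is

$$q_\pi\sum_{t\ge0}\mathbb E[f(T-\Sigma_t);\tau>t],$$

where $f=F_\pi$ or $f(s)=\mathbb E(s-L_\pi)^+$. Both functions are Lipschitz and vanish for $s\le0$. By (6), the terms with $t>N$ sum to $O(N^{-1/2})$.

Couple the walks so that $\Sigma_i=\Sigma_i^*-iy$ for all $i\le N$, except with probability at most $Nu$. Their signs then agree unless some $|\Sigma_i^*|\le N|y|$, which has probability at most $2BN^2|y|$. Replacing $(T,\Sigma,\tau)$ by $(\mu^*,\Sigma^*,\tau^*)$ thus changes the series by

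$$O\big(N^3(u+|y|)+N^{-1/2}\big).$$

Take $N\asymp(u+|y|)^{-2/7}$. In the formula for $\mathbb E[\zeta;\tau<\infty]$, the paths other than $\pi^*$ contribute $O(u)$. □

For an exit edge $e$, define a random path as follows. It follows $\pi^*$ to the tail of $e$ and takes $e$. It then uses the current automata until it meets $\pi^*$ again, and follows $\pi^*$ from there. Let $\Delta_e$ and $\kappa_e$ be the means of $\mu_\pi-\mu^*$ and $1-\phi_\pi$ for this path. They are polynomials in the probabilities of the automata outside $\pi^*$. Also $\Delta_e\ge c$ and $\kappa_e\in[\kappa_-,\kappa_+]$. With sums over exit edges, put

$$w_e=\frac{p_e\Delta_e}{\sum_fp_f\Delta_f},\qquad\kappa=\sum_ew_e\kappa_e,\qquad\nu=\sum_ew_e(\kappa_e-\kappa)^2 .$$

**Lemma 2.** *At a regular reward time, for every exit edge $e$,*

$$\mathbb E[y'-y]=-\frac{h+O(\varepsilon)}n,\qquad \mathbb E[p_e'-p_e]=-a_np_e(\kappa_e+O(\varepsilon)),\qquad\mathbb E|p'-p|^2\le Ca_n^2u.\tag{8}$$

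*If $\gamma>1/2$, then also*

$$\begin{aligned}\mathbb E[x'-x]&=-a_nx(\kappa+O(\varepsilon)),\\ \mathbb E[\kappa'-\kappa]&=-a_n\nu+O(a_n\varepsilon+a_n^2/x),\qquad\mathbb E(\kappa'-\kappa)^2\le Ca_n^2/x.\end{aligned}\tag{9}$$

*Proof.* The relative changes in $a_n$ and $1/n$ over the round are $O(\min(1,\tau/n))$. By Lemma 1(b),

$$\mathbb E[\min(1,\tau/n);\ \tau<\infty,\Pi=\pi]\le Cq_\pi n^{-1/2}.$$

Together with Lemma 1(d), this gives the formula for $y$ and

$$\mathbb E[a_{n'};\ \tau<\infty,\Pi=\pi]=a_nq_\pi(\phi_\pi+O(\varepsilon)).$$

We have $\sum_{\pi\ni e}q_\pi\phi_\pi=p_e(1-\kappa_e+O(u))$. The same sum over the paths through the tail of $e$ is $1+O(u)$. This gives the formula for $p_e$.

If $\Pi=\pi^*$, then $p$ changes by $O(a_nu)$ and the automata outside $\pi^*$ do not change. Any other reward has probability $O(u)$ and changes $p$ by $O(a_n)$. This proves the second moment bound.

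Regard $x$ as a polynomial in the exit probabilities and the probabilities of the automata outside $\pi^*$. It equals $\sum_ep_e\Delta_e$ plus terms of degree at least two in the exit probabilities. Those terms and the changes in the $\Delta_e$ contribute $O(a_nu(u+a_n))$ to the mean increment. Since $a_n=O(\varepsilon)$, the formula for $x$ follows from (8).

Finally, $p_e\,\partial\kappa/\partial p_e=w_e(\kappa_e-\kappa)$. The first and second derivatives of $\kappa$ in the exit probabilities are $O(1/u)$ and $O(1/u^2)$. Its first derivatives in the other probabilities are bounded. By (5), these bounds hold along the update. Taylor's formula and (8) give the remaining estimates. □

The drift $-a_n\nu$ in (9) is an instance of Fisher's fundamental theorem of natural selection. Its sign is what allows us to treat any number of competing paths.

**Lemma 3.** *With sums over reward times, $\mathbb E\sum g_n^-\le B$ and $\mathbb E\sum1/n\le24B^2$.*

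*Proof.* At most one round is infinite, so the first bound follows from Lemma 1(a).

A variable $L$ with density at most $B$ satisfies $\mathbb E(\mathbb EL-L)^+=\frac12\mathbb E|L-\mathbb EL|\ge1/(8B)$. Considering only the event $\tau=1$ gives

$$\mathbb E[y-y']\ge\frac{1/(8B)-g^-}{n+1}.$$

The total decrease of $y$ from time $2$ onward is at most $B$. Hence $\mathbb E\sum1/(n+1)\le16B^2$. The result follows because $n\ge2$. □

The next lemma says that a convergent run must stay clear of the sampling noise.

**Lemma 4.** *Let $\gamma<1$ and $c_0=h/(8\alpha|V|)$. Almost surely on $\mathcal C$:*

*(a) There are infinitely many rewards, $0<y_n\to0$, and $ny_n=R_n+O(\sqrt n\log n)$.*

*(b) $\sqrt n\,y_n\to\infty$. Also $\sqrt n\,g_n\to\infty$ along the reward times with $n^\beta x_n\le c_0$.*

*(c) For every $s>0$, the ratio $x_n/y_n^{1+s}$ is unbounded.*

*Proof.* (a) Finitely many rewards would leave $x$ at a positive value. On $\mathcal C$ we have $\bar L_n\to\mu^*$, and the records decrease strictly. Hence $0<y_n\to0$.

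If $D_ng_n^->1$, another reward requires a walk with mean step $g_n^-$ to fall by $D_n$. Hoeffding's lemma and the exponential supermartingale inequality bound the probability of this by

$$e^{-8D_ng_n^-/B^2}\le e^{-8/B^2}.$$

But $\mathbb P[\mathcal C\mid\mathcal G_n]\to1$ on $\mathcal C$, by Lévy's zero–one law. So eventually $D_n\le\sqrt n$ or $g_n^-\le n^{-1/2}$. In either case, (4) gives $D_n=O(\sqrt n\log n)$.

For later use, let $\mathcal C_n$ be the event that $\mathcal C$ occurs, all times $k\ge n$ are regular, and the sum of $g_k^-$ over reward times $k\ge n$ is less than one. By (a) and Lemma 3, these events increase to $\mathcal C$ up to a null set. Consequently,

$$\mathbb P[\mathcal C_n\mid\mathcal G_n]\to1\quad\text{almost surely on }\mathcal C.\tag{10}$$

(b) Fix $A$. Consider $m=\lceil A\sqrt n\rceil$ rounds from a regular reward time $n$, stopping early at an infinite round or an irregular time. By Lemma 1(b), the sum of the finite durations is stochastically dominated by a sum of $m$ independent variables with tail $\min(1,Ct^{-1/2})$. Divided by $m^2$, the latter sum converges to a positive stable law of index $1/2$. This law has positive density on $(0,\infty)$. So, for large $n$, the finite durations total at most $n$ with probability at least some $\delta_A>0$.

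By Lemma 1(d) and Kolmogorov's inequality, with probability $1-o(1)$ the first $i$ overshoots $\zeta$ total at least $hi/2-\sqrt n$, for every completed round $i\le m$. Both events hold with probability at least $\delta_A/2$.

If $\mathcal C_n$ also holds, all $m$ rounds end by time $2n$. After the $i$th round,

$$y_{(i)}\le y_n-\frac{hi}{4n}+\frac1{2\sqrt n}.$$

If moreover $n^\beta x_n\le c_0$, then (5) gives $x_{(i)}\ge x_n-|V|ia_nx_n\ge x_n-hi/(8n)$, and hence

$$g_{(i)}\le g_n-\frac{hi}{8n}+\frac1{2\sqrt n}.$$

Given $A_0$, choose $A$ large. If $\sqrt n\,y_n\le A_0$, the first inequality gives $y_{(m)}<0$. If $\sqrt n\,g_n\le A_0$ and $n^\beta x_n\le c_0$, the second gives $\sum_{i\le m}g_{(i)}^-\ge1$. Each contradicts $\mathcal C_n$. At such a time, therefore, $\mathbb P[\mathcal C_n\mid\mathcal G_n]\le1-\delta_A/2$. By (10), there are only finitely many such reward times. Since $y$ is constant between rewards, (b) follows.

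(c) Suppose $x_n=O(y_n^{1+s})$. Eventually $x_n\le S_n/(10n)$, so

$$R_{n+1}-R_n\le\frac{R_n+O(\sqrt n\log n)}{10n}.$$

This gives $R_n=O(\sqrt n\log n)$, and thus $y_n=O(n^{-1/2}\log n)$. Using the hypothesis again, $R_n=o(\sqrt n)$. Now (b) forces $W_n/\sqrt n\to\infty$. This has probability zero by Fatou's lemma, because $\mathbb EW_n^2\le B^2n$. □

From now on, a tilde denotes multiplication by $n^\beta$. For example, $\tilde y_n=n^\beta y_n$.

**Lemma 5.** *Assume (H) and $\gamma<1$. There are constants $0<c_1<C_1$ such that, almost surely on $\mathcal C$, $\liminf\tilde y_n\le C_1$ and, if $\gamma>1/2$, $\limsup\tilde y_n\ge c_1$.*

*Proof.* At a regular reward time, (8) gives $\mathbb Eu'\le u(1-\kappa_-a_n/2)$. If $\tilde y\ge C_1$, then

$$y'/y\ge1-B/(ny)\ge1-Ca_n/C_1 .$$

For large $C_1$, this implies $\mathbb E[u'/y'^2]\le u/y^2$. Start at the $j$th reward and stop at the first reward at which one of these conditions fails. Then $u/y^2$ is a nonnegative supermartingale, so it is almost surely bounded. Taking a union over $j$, we see that $\liminf\tilde y_n>C_1$ would contradict Lemma 4(c).

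At a regular reward time with $n^{-1/2}\le y\le c_1n^{-\beta}$, we have $y'>0$. For small $c_1$,

$$\mathbb Ey'\le y-\frac h{2n}\le y(1-a_n)^2 .$$

By (5), $y/u^2$ is then a supermartingale in the same sense. Suppose $\limsup\tilde y_n<c_1$. By Lemma 4(b), these conditions hold at all late rewards. So $x_n\ge c\sqrt{y_n}$, and by monotonicity of $y$, $R_n\ge c'n\sqrt{y_n}$. Since $n^{-1/2}\le y_n\to0$, this contradicts Lemma 4(a). □

In Lemmas 6–8, assume (H) and $1/2<\gamma<1$, and put $\omega=\gamma-1/2$. When $g>0$, define

$$X=\frac{\alpha\kappa}h\tilde x,\qquad Z=\frac{\alpha\kappa}h\tilde g,\qquad Y=X+Z,$$

$$H=Y-\gamma\log\tilde x-\beta\log\tilde g+C_0,\qquad\Theta=n^{-\omega}e^{H/\beta}.$$

Then $H=\mathcal H(X,Z)+O(1)$. We choose $C_0$ so that $H\ge1+Y/2$. Let $\mathcal L\subset\mathcal C$ be the event that an expansion of the form (3) holds.

**Lemma 6.** *There is $\theta_0>0$ with the following property. If $N$ is a reward time with $g_N>0$ and $\Theta_N\le\theta_0$, then $\mathbb P[\mathcal L\mid\mathcal G_N]\ge3/4$. If moreover $N$ is large enough in terms of an upper bound on $H_N$, then with conditional probability at least $1/2$, $\mathcal L$ occurs and $H\ge\kappa_-^2(H_N-1)$ at all later rewards.*

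*Proof.* Stop the process at the first reward time at which $H>H_N+1$.

*Step 1: one round.* Before stopping, $\Theta\le C\Theta_N(N/n)^\omega$. For small $\theta_0$, it follows that $n$ is large and $Y\le2H=O(\log n)$. So $n$ is regular and $(1+Y)^2\varepsilon\le Cn^{-\beta/8}$.

We have $X^\gamma Z^\beta\asymp e^{Y-H}$, with $X,Z\le Y$ and $\gamma>\beta$. Therefore

$$\frac1X+\frac1Z\le Ce^{H/\beta}(1+Y)^{-3}.$$

The three terms on the left of (11) have orders $n^{-2\omega}/Z^2$, $n^{-2\omega}/X$ and $n^{-2\omega}/Z$. Thus

$$\frac1{ng^2}+\frac{a_n}x+\frac{a_n}g\le C\Theta^2(1+Y)^{-3}.\tag{11}$$

Let $\rho=(\rho_1,\ldots,\rho_4)$ be the relative increments of $n,x,g,\kappa$ over the round. The round is finite because $g>0$. By (5) and (11), $|\rho_2|,|\rho_3|\le1/2$. In particular, $g'>0$.

Put $d=\mathbb E\rho_1=\mathbb E\tau/n$. Wald's identity gives

$$d=\frac{h+O(\varepsilon)}{ng},\qquad a_n\kappa=Zd\,(1+O(\varepsilon)).$$

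Lemma 2 now reads

$$\begin{aligned}\mathbb E\rho_2&=-Zd\,(1+O(\varepsilon)),\\ \mathbb E\rho_3&=d\,\big(X-1+O((1+Y)\varepsilon)\big),\\ \mathbb E\rho_4&=-a_n\nu/\kappa+O\big(Zd\,(\varepsilon+a_n/x)\big).\end{aligned}\tag{12}$$

Lemma 1(b) gives $\mathbb E\tau^2\le Cg^{-3}$. Together with Lemma 2 and (11), this yields

$$\mathbb E|\rho|^2\le Cd\Big(\frac1{ng^2}+Z\frac{a_n}x+(1+X)\frac{a_n}g\Big)\le Cd\,\Theta^2(1+Y)^{-2}.\tag{13}$$

Since $Y'=(1+\rho_1)^\beta(1+\rho_4)(Y+X\rho_2+Z\rho_3)$, we have

$$H'-H=\beta(Y-1)\rho_1+(X-\gamma)\rho_2+(Z-\beta)\rho_3+Y\rho_4+O\big((1+Y)|\rho|^2\big)$$

and $|H'-H|\le C(1+Y)|\rho|$. Both hold uniformly in $\rho_1\ge0$. On taking expectations, the leading terms cancel:

$$\beta(Y-1)-(X-\gamma)Z+(Z-\beta)(X-1)=0 .$$

With $\chi=\Theta^2+n^{-\beta/8}$, we obtain

$$\mathbb E[H'-H]=-Ya_n\nu/\kappa+O(d\chi),\qquad\mathbb E(H'-H)^2=O(d\chi).\tag{14}$$

*Step 2: confinement.* Sums now run over the rounds that start before stopping. By (13),

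$$\mathbb E\min(\rho_1,1)\ge d-\mathbb E\rho_1^2\ge d/2 .$$

For $s>0$, comparison with an integral gives $\sum\min(\rho_1,1)n^{-s}\le C_sN^{-s}$ on every run. Hence

$$\mathbb E\sum d\,n^{-s}\le C_sN^{-s},\qquad\mathbb E\sum d\chi\le C(\Theta_N^2+N^{-\beta/8}).\tag{15}$$

The main drift term in (14) is nonpositive. Apply Markov's inequality to the accumulated drift errors and Doob's inequality to the martingale part. For small $\theta_0$, the probability of ever stopping is at most $1/4$.

By (12)–(14), the mean increment of $H/\kappa^2$ is

$$\kappa^{-3}(2H-Y)a_n\nu+O(Hd\chi),$$

and the second moment of the increment is $O(H^2d\chi)$. Here the main term is nonnegative. If $H_N$ is bounded and $N$ is large, the same inequalities show that $H/\kappa^2$ falls by more than one with probability at most $1/4$. Since $\kappa_-\le\kappa\le1$, this gives the lower bound in the lemma.

It remains to prove that $\mathcal L$ holds almost surely when the process never stops.

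*Step 3: the limiting equations.* Fix the starting state. Before stopping, $(X,Z)$ stays in a compact subset of the open quadrant. Also $\chi=O(n^{-4\sigma})$, where $4\sigma=\min(2\omega,\beta/8)$.

Suppose a quantity $\xi$ has mean increment $d(f+O(n^{-4\sigma}))$, with $f$ bounded, and its increment has second moment $O(dn^{-4\sigma})$. The quantity $\log n$ is of this kind with $f=1$. By (15) and $L^2$ martingale convergence, the series

$$\sum n^\sigma\big(\xi'-\xi-f\log(n'/n)\big)$$

converges almost surely. Summation by parts shows that the same series without the factor $n^\sigma$ has tails $O(n^{-\sigma})$. Likewise $\sum n^{2\sigma}\rho_1^2<\infty$, so $\rho_1=O(n^{-\sigma})$. It therefore suffices to prove (3) at reward times.

Regard the values at reward times as step functions of $t=\log n$, and put $\psi=Z\nu/\kappa^2$. By (12) and (13), uniformly in $t'>t$,

$$\begin{aligned}\big[\log X\big]_t^{t'}&=\int_t^{t'}(\beta-Z-\psi)\,ds+O(e^{-\sigma t}),\\ \big[\log Z\big]_t^{t'}&=\int_t^{t'}(X-\gamma-\psi)\,ds+O(e^{-\sigma t}),\\ \big[\log\kappa\big]_t^{t'}&=-\int_t^{t'}\psi\,ds+O(e^{-\sigma t}).\end{aligned}\tag{16}$$

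The probabilities of the automata outside $\pi^*$ have mean absolute increment $O(a_nu)=O(dn^{-\beta})$. Hence they, and each $\kappa_e$, converge with error $O(e^{-\sigma t})$.

Since $\kappa\ge\kappa_-$, the last line of (16) shows that $J(t)=\int_t^\infty\psi$ is finite and that $\kappa$ has a limit $\kappa_\infty$, with

$$\log(\kappa/\kappa_\infty)=J(t)+O(e^{-\sigma t}).$$

Choose $r>0$ so that no limit of a $\kappa_e$ lies in $(\kappa_\infty,\kappa_\infty+r)$. Then

$$\sum_ew_e(\kappa_e-\kappa_\infty)(\kappa_e-\kappa_\infty-r)\ge-Ce^{-\sigma t}.$$

Expanding this gives, for large $t$,

$$\nu\ge(\kappa-\kappa_\infty)\big(r-(\kappa-\kappa_\infty)\big)-Ce^{-\sigma t}\ge cJ-C'e^{-\sigma t}.$$

Thus $dJ/dt\le-cJ+Ce^{-\sigma t}$ almost everywhere, and $J$ decays exponentially. We may therefore drop $\psi$ from (16), after decreasing $\sigma$.

*Step 4: the orbit and its phase.* Let $\Phi$ be the flow of (2) in the coordinates $z=(\log X,\log Z)$. By (16) and Gronwall's inequality,

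$$|z(t+s)-\Phi_sz(t)|=O(e^{-\sigma t}),\qquad0\le s\le1 .$$

In these coordinates the flow is Hamiltonian, and $\mathcal H$ is analytic and convex with a nondegenerate minimum. The period $P(z)$ is therefore a smooth positive function, extending smoothly to the equilibrium (see [14]). Differentiating $\Phi_s(z)=\Phi_{s-jP(z)}(z)$, with $j$ an integer, shows that $\Phi_s$ has Lipschitz constant $O(1+|s|)$ on each sublevel set of $\mathcal H$.

Consecutive points of the sequence $\Phi_{-m}z(m)$ thus differ by $O(me^{-\sigma m})$. They converge to a point $z_*$, and

$$|z(t)-\Phi_tz_*|=O(t^2e^{-\sigma t}).$$

This is (3). □

We next show that the hypothesis of Lemma 6 can be reached from the initial state.

**Lemma 7.** *There is $\Lambda>0$ such that, for every $k_0$, with positive probability some reward time $n\ge k_0$ has $\tilde x_n,\tilde g_n\in[\Lambda/4,\Lambda]$.*

*Proof.* Choose $c_*>0$ so that both $L_{\pi^*}>\mu^*+c_*$ and $L_{\pi^*}<\mu^*-c_*$ have positive probability. Call such traversals of $\pi^*$ *long* and *short* steps. Any adaptive prescription of these steps is followed up to a finite stopping time with positive probability. We give a prescription that starts from $0<S_1\le B$ and always reaches the goal.

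*First stage.* Starting at time $k$ with $0<S_k\le B$, take $k$ long steps. Then take short steps while $S>B$. This block ends at a time in $[2k,Ck]$, again with $0<S\le B$.

For $k\ge2$, a reward at a time $j$ in the block requires $S_j<jS_k/k\le CB$. In each half of the block, $S$ moves monotonically by at least $c_*$ per step. So the block contains a bounded number of rewards. Repeat such blocks. Their starting times at least double, so the sum of $a_j$ over rewards stays bounded. By (5), we reach an arbitrarily large time $k_1$ with $0<y\le B/k_1$ and with $x$ bounded below independently of $k_1$.

*Second stage.* Take a long step if $S_k\le\Lambda k^\gamma$, and a short step otherwise. For large $k_1$, $S$ first climbs to this curve without a reward. Afterwards $|S_k-\Lambda k^\gamma|\le2B$. Hence $\tilde y_k=\Lambda+O(k^{-\gamma})$ at every reward of this stage, and also for all sufficiently large $k$.

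A reward at time $j$ lowers $y$ by at most $B/j$. So, for large $k$, the interval $(k,2k]$ contains at least $c\Lambda k^\gamma$ rewards, with $c$ independent of $\Lambda$. Each multiplies $u$ by $1-a_j$. For a sufficiently large fixed $\Lambda$, it follows that $\tilde x_k\to0$.

At the first reward of this stage, $\tilde x>\Lambda$ if $k_1$ is large. By (5), $\tilde x$ loses at most half its value from one reward to the next. The first reward with $\tilde x\le\Lambda/2$ therefore has the required properties. □

**Lemma 8.** *Almost surely on $\mathcal C$, there is a sequence of reward times along which $g>0$ and $\Theta\to0$.*

*Proof.* We have $\Theta\asymp(\sqrt n\,g)^{-1}X^{-\gamma/\beta}e^{Y/\beta}$. It suffices to find a *good* sequence of reward times, along which $\tilde y$ is bounded, $\tilde x$ is bounded away from zero, and $\sqrt n\,g\to\infty$.

Put $r_n=n^{-\gamma}R_n$. By Lemma 4(a), $r_n=\tilde y_n+o(1)$. The increments of $r$ tend to zero, and

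$$n(r_{n+1}-r_n)=\tilde x_n-\gamma r_n+o(1)=\beta r_n-\tilde g_n+o(1).\tag{17}$$

*Step 1.* Infinitely often, $r_n\in[c_1/2,2C_1]$ and $\tilde g_n\ge\beta c_1/4$. Otherwise, by (17), $r$ would eventually increase by at least $\beta c_1/(8n)$ whenever it lies in this interval. Since $\limsup r_n\ge c_1$, this would force $\liminf r_n\ge2C_1$, contrary to Lemma 5.

At these times, (4) gives $n-\ell=O(n^{1/2+\beta}\log n)=o(n)$. So there are infinitely many reward times with $\tilde y\le3C_1$ and $\tilde g\ge c$. Unless $\tilde x\to0$ along them, they contain a good sequence. Assume that $\tilde x\to0$ along them.

*Step 2.* Put $c_2=\min(c_0,\gamma c_1/2)$. Lemma 5 and (17) give $\limsup\tilde x_n\ge\gamma c_1$. By (5), the value of $\tilde x$ at any time is at most $1+o(1)$ times its value at the next reward. Hence $\tilde x>c_2$ at infinitely many rewards.

Starting from a late reward time of Step 1, let $n'$ be the first reward with $\tilde x>c_2$, and let $n$ be the reward before it. Until time $n$, we have $\tilde x\le(1+o(1))c_2$. By (17), $r$ decreases during this period whenever $r\ge c_1$. Therefore $\tilde y_n\le4C_1$.

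By Lemma 4(b), these times $n$ contain a good sequence unless $\tilde x_n\to0$ along them. Assume that it does.

*Step 3.* Put $m_n=(c_2/(2x_n))^{1/\beta}$. Since $x_{n'}\le x_n+Ca_{n'}$ and $\beta<\gamma$, the rounds of Step 2 eventually satisfy $n'>m_n$. So infinitely many rounds satisfy

$$n\le m_n/2<\tau<\infty .$$

By Lemma 1(c) and Lévy's conditional Borel–Cantelli lemma, infinitely many rounds then satisfy

$$n\le m_n/2,\qquad m_n/(2\Gamma)<\tau\le m_n/2 .$$

At the end $n'$ of such a round, $\tilde x_{n'}=\frac{c_2}2(n'/m_n)^\beta+o(1)$, which eventually lies in $[c,c_0]$. Also

$$\tau g_n=W_{n'}-W_n+\zeta=O(\sqrt{n'}\log n').$$

Since $\tau\asymp n'$ and $\beta<1/2$, we get $(n')^\beta g_n\to0$. Thus $\tilde y_{n'}\le(n')^\beta(x_n+g_n)$ is bounded. By Lemma 4(b), these times $n'$ form a good sequence. □

**Proof of Theorem 1.** (a) The bound is Lemma 3. If $\gamma\ge1$, the sum of $a_n$ over reward times is therefore almost surely finite. So each $p_e$ converges. Its limit is at least its initial value times $\prod_{\text{rewards}}(1-a_n)$, which is positive.

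(b) Part (a) excludes $\gamma\ge1$. If $\gamma\le1/2$, Lemma 4(b) gives $\tilde y_n\to\infty$ on $\mathcal C$, while Lemma 5 gives $\liminf\tilde y_n\le C_1$. Hence $\mathbb P[\mathcal C]=0$.

If $1/2<\gamma<1$, the states of Lemma 7 have bounded $H$. They satisfy $\Theta\le\theta_0$ when $k_0$ is large. Lemma 6 then gives $\mathbb P[\mathcal C]\ge\mathbb P[\mathcal L]>0$.

(c) By (a), we may assume $1/2<\gamma<1$. All the $\kappa_e$ are now negative and bounded away from zero. At a regular reward time, (5) and (8) give

$$\mathbb E\frac1{u'}=\frac1u-\frac{\mathbb E[u'-u]}{u^2}+\mathbb E\frac{(u'-u)^2}{u^2u'}\le\frac1u\Big(1-ca_n+\frac{Ca_n^2}u\Big).$$

So, for a large constant $A$, $1/u$ is a supermartingale over regular reward times as long as $u\ge Aa_n$. If $u_n\ge2Aa_n$, the probability that $u$ halves before an irregular time is at most $1/2$. Hence $\mathbb P[\mathcal C_n\mid\mathcal G_n]\le1/2$.

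By (10), on $\mathcal C$ we must have $u_n<2Aa_n$ at all late rewards. Since $y_n\ge n^{-1/2}$ eventually, this gives $x_n=O(y_n^{2\gamma})$ at reward times, and hence at all times. This contradicts Lemma 4(c). □

**Proof of Theorem 2.** By Lemmas 6 and 8, almost surely on $\mathcal C$ we have $\mathbb P[\mathcal L\mid\mathcal G_n]\ge3/4$ infinitely often. Lévy's zero–one law shows that $\mathcal L$ holds almost surely on $\mathcal C$.

For the last assertion, fix $M\ge1$ and start from a state of Lemma 7 with $n$ large. By Lemma 1(c), the next round satisfies $Mn<\tau\le\Gamma Mn$ with positive probability. It changes $x$ and $g$ by $O(a_n)=o(n^{-\beta})$. At its end, therefore, $\tilde x\asymp\tilde g\asymp H\asymp M^\beta$.

By Lemma 6, with positive probability the run follows an orbit with $\mathcal H\ge cM^\beta-C$. The extreme values of $\hat X$ on an orbit are the two roots of

$$X-\gamma\log X=\mathcal H-\beta+\beta\log\beta .$$

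Their ratio tends to infinity with $\mathcal H$. □

**Corollary 1.** *Under the hypotheses of Theorem 2, almost surely on $\mathcal C$, the cumulative expected excess length satisfies*

$$R_n=\frac{h}{\alpha\kappa_\infty}\,n^\gamma\big(\hat X(\log n)+\hat Z(\log n)+o(1)\big),$$

*and*

$$\frac1{\log n}\sum_{k\le n}\frac{x_k}{k^\gamma}\longrightarrow\frac{\gamma h}{\alpha\kappa_\infty}.$$

*Proof.* The first formula follows from (3) and Lemma 4(a). Since $\frac{d}{dt}\log\hat Z=\hat X-\gamma$, the time average of $\hat X$ is $\gamma$. This gives the second formula. □

## 5. Discussions

**The convergence claim of [1].** The proof of Theorem 1 in [1] concludes that the probability of the shortest path tends to one. For the harmonic rate, this almost surely fails on every graph covered by section 3. For the constant rate, it almost surely fails under (H). Lemma 3 shows why the stationary theory does not apply: the reward times are too sparse. Our results concern the infinite run, so they do not contradict the experiments in [1]. A run stopped at a finite time may still return the correct path.

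**Positive probability.** The event $\mathcal C$ almost surely implies $\bar L_2>\mu^*$, and $\bar L_2$ is computed before any learning. Whenever $\mathbb P[\bar L_2\le\mu^*]>0$, no choice of learning rate brings $\mathbb P[\mathcal C]$ arbitrarily close to one. We do not give a useful lower bound on $\mathbb P[\mathcal C]$.

**The condition (H).** For a graph with two paths and $1/2<\gamma<1$, Theorem 1 shows that the record index decides whether convergence is possible, except when it equals one. The second graph of section 4.1 shows that having the smaller mean is not enough. We do not claim that (H) is necessary when there are more paths.

**The length of a cycle.** The period of (2) increases with $\mathcal H$, starting from $2\pi/\sqrt{\beta\gamma}$ [14]. This exceeds $4\pi$, so one oscillation multiplies the iteration count by more than $e^{4\pi}>2.8\times10^5$. An experiment that covers only part of a cycle could therefore suggest the wrong convergence exponent.

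## 6. Conclusions

We studied learning from records of the running average on acyclic stochastic graphs with bounded lengths and bounded densities. Under (H), convergence to the shortest path is possible exactly for learning rate exponents strictly between $1/2$ and $1$. Almost every convergent run has cumulative excess length of order $n^\gamma$ and follows a single Lotka–Volterra orbit with a definite phase. Graphs with directed cycles and unbounded edge lengths remain open. So does the question of whether the constant orbit has probability zero.

## References

[1] H. Beigy, M. R. Meybodi, A sampling method based on distributed learning automata for solving stochastic shortest path problem, Knowledge-Based Systems 212 (2021) 106638.

[2] H. Beigy, M. R. Meybodi, Utilizing distributed learning automata to solve stochastic shortest path problems, International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems 14 (2006) 591–615.

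[3] H. Beigy, M. R. Meybodi, An iterative stochastic algorithm based on distributed learning automata for finding the stochastic shortest path in stochastic graphs, Journal of Supercomputing (2020).

[4] M. R. Mollakhalili Meybodi, M. R. Meybodi, Extended distributed learning automata, Applied Intelligence 41 (2014) 923–940.

[5] D. Lamberton, G. Pagès, P. Tarrès, When can the two-armed bandit algorithm be trusted?, Annals of Applied Probability 14 (2004) 1424–1454.

[6] D. Lamberton, G. Pagès, How fast is the bandit?, arXiv:math/0510351.

[7] D. Sudholt, C. Thyssen, A simple ant colony optimizer for stochastic shortest path problems, Algorithmica 64 (2012) 643–672.

[8] B. Doerr, A. Hota, T. Kötzing, Ants easily solve stochastic shortest path problems, in: Proceedings of GECCO, 2012.

[9] R. Pemantle, A survey of random processes with reinforcement, Probability Surveys 4 (2007) 1–79.

[10] P. Mertikopoulos, C. Papadimitriou, G. Piliouras, Cycles in adversarial regularized learning, arXiv:1709.02738.

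[11] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, 1971.

[12] M. Benaïm, Dynamics of stochastic approximation algorithms, in: Séminaire de Probabilités XXXIII, Springer, 1999, pp. 1–68.

[13] S. G. Bobkov, G. P. Chistyakov, Bounds on the maximum of the density for sums of independent random variables, Journal of Mathematical Sciences 199 (2014) 100–106.

[14] J. Waldvogel, The period in the Lotka–Volterra system is monotonic, Journal of Mathematical Analysis and Applications 114 (1986) 178–184.
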